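# The least size of Loewner matrices for exact recovery of linear switched systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gosea, Petreczky and Antoulas showed that a linear switched system with modes of order $n$ is recovered from $n\times n$ Loewner matrices, provided that these are invertible. We determine the cost of removing this proviso. We consider exact data from real single-input single-output systems with $D$ stable modes of order at most $n$ and arbitrary, possibly singular, coupling matrices. The interpolation tuples are fixed in advance, are closed under conjugation, and use disjoint left and right points. The least size of Loewner matrices that recover every such system is $\frac23n^3+O(n^2)$ for $D=2$. For each fixed $D\ge3$, it has order $n^{-(D-1)/2}(D-1)^{Dn}$. The least number of transfer function samples needed by a deterministic adaptive method has the same order, whereas the Loewner framework with fixed tuples needs its square.

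## 1 Introduction

Data-driven model order reduction builds state-space models from samples of input-output maps. A basic requirement on such a method is exact recovery: if the samples come from a system of known maximal order, the model should reproduce that system. For linear systems, the Loewner framework meets this requirement at no extra cost. Any $n$ left and $n$ right points, all distinct and different from the poles, recover every single-input single-output (SISO) system of order at most $n$ (see [2] and [10]).

A linear switched system (LSS) moves among $D$ linear subsystems, called modes, and a coupling matrix maps the state at each switch. Gosea, Petreczky and Antoulas [8] extended the Loewner framework to this class, using values of multivariate transfer functions at nested tuples of points. Their Lemmas 4.4 and 5.1 give exact recovery from $n$ left and $n$ right tuples per mode, if the Loewner matrices are invertible. For an LSS, invertibility does not follow from minimality, because a state may be reachable or observable only after several switches. We ask how many tuples are needed when they must be chosen before the system is known.

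For LSS without state jumps, partial realization theory [14] guarantees recovery from Hankel matrices of exponential size. The nice selections of [4] give small matrices, but a selection of full rank depends on the system. General results on test points (see [9] and [15]) show that a number of generic experiments proportional to the number of parameters suffices. Applied to each transfer function of a two-mode LSS, this reasoning gives $O(n^3)$ tuples. To our knowledge, no lower bound beyond the trivial bound $n$ was available for the framework of [8].

We work with exact data and real SISO systems whose modes are stable and whose coupling matrices are arbitrary. Let $k_D(n)$ be the least size of Loewner matrices that recover all such systems of order at most $n$ in each mode, with fixed tuples as in Definition 3.1. The results are as follows.

- For two modes, $\frac23n^3+\frac12n^2\le k_2(n)\le\frac23n^3+\frac{15}2n^2$. The leading term is also found for modes of different orders (Theorem 4.1).
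- If the tuples are drawn at random from the closed right half-plane, and each two-mode system need only be recovered with probability one, the least size is exactly $n(n+1)$ (Theorem 4.2).
- For fixed $D\ge3$, $k_D(n)\asymp n^{-(D-1)/2}(D-1)^{Dn}$ (Theorem 5.1).
- For fixed $D\ge2$, the best deterministic adaptive method uses $\asymp k_D(n)$ samples, while the Loewner framework with fixed tuples uses $\asymp k_D(n)^2$ (Theorem 5.2).

Here $\asymp$ means equality up to factors that depend only on $D$.

Several ideas come from automata theory and algebraic complexity. The systems in the lower bounds are versions of Moore's combination locks [11], with a linear space of bivariate functions inserted. The upper bounds combine the test point argument with a layer-by-layer minimization in the style of Nisan [12]. The main observation is that, at the first nonzero transfer function, only the states not used up by the switching sequence supply relevant parameters. The adaptive procedure follows [1] and [5], and it shortens its tests as states are found, as in [6] and [17].

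Section 2 recalls LSS and their generalized transfer functions. Section 3 describes the Loewner model and states the problem. Section 4 treats two modes, and Section 5 treats the general case. Section 6 contains three examples, and Section 7 concludes.

## 2 Linear switched systems

**Definition 2.1.** An LSS $\Sigma$ with modes $Q=\{1,\dots,D\}$, $D\ge2$, evolves in mode $q$ according to
$$\dot x=A_qx+B_qu,\qquad y=C_qx,\qquad x\in\mathbb R^{\nu_q},\quad u,y\in\mathbb R .$$
The initial state is zero. At a switch from mode $p$ to mode $q\ne p$, the state is multiplied by $K_{p,q}\in\mathbb R^{\nu_q\times\nu_p}$. For positive integers $\mathbf n=(n_1,\dots,n_D)$, let $\mathcal S(\mathbf n)$ be the class of such systems with $0\le\nu_q\le n_q$ and all $A_q$ Hurwitz.

The invertible matrices $E_q$ of [8] have been absorbed into $A_q$, $B_q$ and $K_{p,q}$. This does not change the data.

A *word* of *level* $\ell\ge1$ is a sequence $w=(q_1,s_1)\cdots(q_\ell,s_\ell)$ with $q_i\in Q$, $q_i\ne q_{i+1}$ and $s_i\in\mathbb C$. The $s_i$ are its *nodes*, and $\mathbf q=(q_1,\dots,q_\ell)$ is its *type*. With $\Phi_q(s)=(sI-A_q)^{-1}$, put
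$$M(w)=\Phi_{q_1}(s_1)K_{q_2,q_1}\Phi_{q_2}(s_2)\cdots K_{q_\ell,q_{\ell-1}}\Phi_{q_\ell}(s_\ell),$$
$$r(w)=M(w)B_{q_\ell},\qquad o(w)=C_{q_1}M(w),\qquad H(w)=C_{q_1}M(w)B_{q_\ell}.$$
The restrictions of $H$ to the individual types are the *generalized transfer functions* of [8]. A value $H(w)$ is called a *sample*.

Expansion at $s=\infty$ shows that
$$\operatorname{span}\{\Phi_q(s)x:s>0\}=\operatorname{span}\{x,A_qx,A_q^2x,\dots\}.\tag{2.1}$$

**Definition 2.2.** The system $\Sigma$ is *minimal* if, for every $q$, the vectors $r(w)$ with first mode $q$ span $\mathbb R^{\nu_q}$, and the rows $o(v)$ with last mode $q$ have trivial common kernel. Here the nodes range over $(0,\infty)$.

By (2.1), these spans and kernels are respected by all $A_q$ and $K_{p,q}$. Restricting to the spans and factoring out the kernels therefore turns any system in $\mathcal S(\mathbf n)$ into a minimal system in $\mathcal S(\mathbf n)$ with the same $H$.

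## 3 The Loewner framework and exact recovery

### 3.1 The generalized Loewner pencil

**Definition 3.1.** A *design* is a pair $(\Theta,\Gamma)$ of finite sets of words with the following properties.

1. Deleting the last letter of a word of $\Theta$, or the first letter of a word of $\Gamma$, gives a word of the same set or the empty word.
2. No node occurs in both $\Theta$ and $\Gamma$.
3. Both sets are closed under complex conjugation.

Let $\Theta_q$ consist of the words of $\Theta$ with last mode $q$, and $\Gamma_q$ of the words of $\Gamma$ with first mode $q$. The *size* of the design is the largest of the numbers $|\Theta_q|$ and $|\Gamma_q|$.

These are the nested tuples of [8, Definition 5.1], with the conjugation symmetry used there to obtain real models. Let $\mathcal O_q$ have the rows $o(v)$, $v\in\Theta_q$, and let $\mathcal R_q$ have the columns $r(w)$, $w\in\Gamma_q$. The data matrices are
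$$\mathbb L_q=-\mathcal O_q\mathcal R_q,\quad \mathbb L_{s,q}=-\mathcal O_qA_q\mathcal R_q,\quad V_q=\mathcal O_qB_q,\quad W_q=C_q\mathcal R_q,\quad \Xi_{p,q}=\mathcal O_qK_{p,q}\mathcal R_p .$$
The entries of $V_q$, $W_q$ and $\Xi_{p,q}$ are the samples $H(v)$, $H(w)$ and $H(vw)$. These samples also determine the Loewner pencil. Indeed, for $v=v'(q,\mu)$ and $w=(q,\lambda)w'$, the resolvent identity gives
$$-o(v)r(w)=\frac{H(vw')-H(v'w)}{\mu-\lambda},\qquad -o(v)A_qr(w)=\frac{\mu H(vw')-\lambda H(v'w)}{\mu-\lambda}.\tag{3.1}$$
Since left and right nodes are disjoint, the number of distinct words sampled is
$$|\Theta|+|\Gamma|+\sum_{p\ne q}|\Theta_q|\,|\Gamma_p|.\tag{3.2}$$

### 3.2 Construction of the model

Choose matrices $X_q,Y_q$ with $\operatorname{rank}\mathbb L_q$ columns such that $Y_q^T\mathbb L_qX_q$ is invertible. The *Loewner model* is given in descriptor form by
$$\hat E_q=-Y_q^T\mathbb L_qX_q,\quad \hat A_q=-Y_q^T\mathbb L_{s,q}X_q,\quad \hat B_q=Y_q^TV_q,\quad \hat C_q=W_qX_q,\quad \hat K_{p,q}=Y_q^T\Xi_{p,q}X_p .$$
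This is Procedure 2 of [8] with only the zero singular values discarded. The design *recovers* $\Sigma$ if this model has the same generalized transfer functions as $\Sigma$.

**Lemma 3.1.** *A design recovers a minimal system if and only if $\operatorname{rank}\mathbb L_q=\nu_q$ for all $q$.*

**Proof of Lemma 3.1.** If the ranks equal $\nu_q$, then $Y_q^T\mathcal O_q$ and $\mathcal R_qX_q$ are square and have an invertible product. Hence the model is $\Sigma$ in other coordinates.

Conversely, by minimality, some matrix of products $o(v)r(w)$ in mode $q$ has rank $\nu_q$. After a small perturbation, its nodes are distinct and avoid the poles of the model. By (3.1), this matrix depends only on $H$. Thus a model with the same $H$ has order at least $\nu_q$ in mode $q$. Its order is $\operatorname{rank}\mathbb L_q\le\nu_q$, so equality holds. ∎

**Definition 3.2.** A design is *universal* for $\mathbf n$ if it recovers every system in $\mathcal S(\mathbf n)$ none of whose poles is a node. Let $k(\mathbf n)$ be the least size of a universal design, and put $k_D(n)=k(n,\dots,n)$.

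## 4 Exact recovery – the case $D=2$

The results of Sections 4.1 and 4.2 have the same proofs for any number of modes. We state them for all $D$, for use in Section 5.

**Definition 4.1.** The *slack* of mode $p$ in a type $\mathbf q$ of level $\ell$ is $j_p=n_p-\#\{i:q_i=p\}$. The type is *admissible* if all $j_p\ge0$. In that case, put
$$\underline m(\mathbf q)=\begin{cases}j_{q_1}+1,&\ell=1,\\ (j_{q_1}+1)(j_{q_2}+1),&\ell\ge2,\end{cases}\qquad\quad \overline m(\mathbf q)=\sum_{p<p'}j_pj_{p'}+4\sum_pj_p+1 .$$

We show that $\underline m(\mathbf q)$ words of each admissible type are necessary, and that $\overline m(\mathbf q)$ are sufficient. For two modes and $\ell\ge2$, both numbers have the leading term $j_1j_2$.

**Definition 4.2.** A *chain function* of type $\mathbf q$ is a function
$$f(s_1,\dots,s_\ell)=G_0(s_1I-F_1)^{-1}G_1(s_2I-F_2)^{-1}\cdots(s_\ell I-F_\ell)^{-1}G_\ell .\tag{4.1}$$
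Here $F_i\in\mathbb R^{d_i\times d_i}$ is Hurwitz, $G_i\in\mathbb R^{d_i\times d_{i+1}}$, and $d_0=d_{\ell+1}=1$. The *widths* $d_1,\dots,d_\ell\ge1$ must satisfy
$$\sum_{i:\,q_i=p}d_i\le n_p\qquad\text{for all }p\in Q.\tag{4.2}$$

### 4.1 Systems that the data do not detect

Every chain function is realized by a *layered system* in $\mathcal S(\mathbf n)$. The state space of mode $p$ is the direct sum of the layers $\mathbb R^{d_i}$ with $q_i=p$, and $A_p$ acts on layer $i$ as $F_i$. The input enters only layer $\ell$, through $G_\ell$. The output reads only layer 1, through $G_0$.

A switch into mode $q_i$ maps layer $i+1$ to layer $i$ by $G_i$, and every other switch annihilates layer $i+1$. All switches annihilate layer 1. Consequently, $H=f$ on words of type $\mathbf q$, and $H=0$ on all other words.

**Lemma 4.1.** *Let $\mathbf q$ be admissible. Let $S$ be a finite set of words, closed under conjugation, with fewer than $\underline m(\mathbf q)$ words of type $\mathbf q$. Then some system in $\mathcal S(\mathbf n)$ has $H\not\equiv0$ and $H=0$ on $S$. It can be chosen with symmetric negative definite $A_q$ and $\|K_{p,q}\|\le1$, so that it is stable under arbitrary switching.*

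**Proof of Lemma 4.1.** Choose distinct negative numbers $\alpha_1,\alpha_2,\dots$ that are not nodes of $S$, and put $F_i=\operatorname{diag}(\alpha_1,\dots,\alpha_{d_i})$.

For $\ell\ge2$, take $d_1=j_{q_1}+1$, $d_2=j_{q_2}+1$, and all other widths equal to one. Then (4.2) holds, because $q_1\ne q_2$. Let $G_1=Z$ be free, and let all entries of the other $G_i$ equal one. This gives
$$f=\sum_{a=1}^{d_1}\sum_{b=1}^{d_2}\frac{Z_{ab}}{(s_1-\alpha_a)(s_2-\alpha_b)}\;\prod_{i=3}^{\ell}\frac1{s_i-\alpha_1}.$$
For $\ell=1$, take $d_1=j_{q_1}+1$, let $G_0=Z$ be free, and let $G_1$ consist of ones.

In both cases, $Z\mapsto f$ is an injective linear map on a real space of dimension $\underline m(\mathbf q)$. Vanishing at a real word is one real linear condition, and vanishing at a conjugate pair is two. Hence some $Z\ne0$ makes $f$ vanish on all words of type $\mathbf q$ in $S$. Scale each $G_i$ to norm one and take the layered system. ∎

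### 4.2 Construction of universal tuples

The next lemma shows that, for an arbitrary system, the first nonzero transfer function is a chain function.

**Lemma 4.2.** *Let $\Sigma\in\mathcal S(\mathbf n)$. Let $c$ be a real row vector in one mode, and $b$ a real column vector in the same or another mode. Suppose that $\mathbf q$ has least level among the types on which $f(w)=cM(w)b$ is not identically zero. Let $U_i$ be the span of the vectors $M(w)b$, where $w$ has type $(q_i,\dots,q_\ell)$ and positive nodes. Then:*

1. *The type $\mathbf q$ is admissible, and on this type $f$ is a chain function.*
2. *Each $U_i$ is $A_{q_i}$-invariant. There are vectors $x_i\in U_i$, $1\le i\le\ell$, such that those belonging to the same mode are linearly independent.*

**Proof of Lemma 4.2.** Let $N_i$ be the set of vectors $x$ such that $cM(v)x=0$ for all $v$ of type $(q_1,\dots,q_i)$. By (2.1), the spaces $U_i$ and $N_i$ are $A_{q_i}$-invariant, and
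$$K_{q_{i+1},q_i}U_{i+1}\subseteq U_i,\qquad K_{q_{i+1},q_i}N_{i+1}\subseteq N_i,\qquad b\in U_\ell,\qquad cN_1=0 .$$
The maps induced on the quotients $U_i/(U_i\cap N_i)$ therefore represent $f$ in the form (4.1). Since $f\not\equiv0$, each quotient has dimension $d_i\ge1$.

We claim that
$$U_{i'}\subseteq N_i\qquad\text{whenever }i<i'\text{ and }q_i=q_{i'}.\tag{4.3}$$
The sequence $(q_1,\dots,q_{i-1},q_{i'},\dots,q_\ell)$ is a type of smaller level with the same first and last modes. Hence $f$ vanishes on it. This means that every row
$$c\,\Phi_{q_1}(s_1)K_{q_2,q_1}\cdots\Phi_{q_{i-1}}(s_{i-1})K_{q_i,q_{i-1}},$$
read as $c$ when $i=1$, annihilates $U_{i'}$. As $\Phi_{q_i}(s)U_{i'}\subseteq U_{i'}$, the claim follows.

Now choose a complement $T_i$ of $U_i\cap N_i$ in $U_i$. Suppose that $\sum_{i:q_i=p}t_i=0$ with $t_i\in T_i$ not all zero. For the least $i$ with $t_i\ne0$, (4.3) gives $t_i\in N_i$, a contradiction. Thus the spaces $T_i$ of each mode form a direct sum. This proves (4.2), and hence admissibility. Any nonzero vectors $x_i\in T_i$ satisfy the second assertion. ∎

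For every admissible $\mathbf q$ and $1\le a\le\overline m(\mathbf q)$, choose a node $\lambda_{\mathbf q,a}>0$. We require all these nodes to be algebraically independent over $\mathbb Q$, which holds for almost every choice. Define
$$w_{\mathbf q,a}=(q_1,\lambda_{\mathbf q,a})\,w_{(q_2,\dots,q_\ell),a},\tag{4.4}$$
where the last factor is absent for $\ell=1$. The recursion is well defined, because deleting $q_1$ does not decrease $\overline m$.

Let $\Gamma^*$ be the set of these words. For $D=2$, they form nested right multi-tuples of exactly the form used in [8, Section 4].

**Lemma 4.3.** *In the situation of Lemma 4.2, $cM(w)b\ne0$ for some $w\in\Gamma^*$ of type $\mathbf q$.*

**Proof of Lemma 4.3.** Write $f$ as in (4.1) and put $u_i=d_i-1$. Over $\mathbb C$, bring each $F_i$ to Jordan form. Then scale each $G_i$ so that one of its entries equals one. At positive nodes, $f$ has the same zeros as the nonzero polynomial
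$$P=G_0\operatorname{adj}(s_1I-F_1)\,G_1\cdots\operatorname{adj}(s_\ell I-F_\ell)\,G_\ell .$$

We count the numbers needed to generate the coefficients of $P$. If $d_i=1$, the adjugate equals one and contributes nothing. Otherwise, $F_i$ contributes at most $d_i\le2u_i$ eigenvalues. The matrix $G_i$ contributes $d_id_{i+1}-1=u_iu_{i+1}+u_i+u_{i+1}$ entries.

By (4.2), $\sum_{i:q_i=p}u_i\le j_p$. Moreover, adjacent positions have different modes. Hence the coefficients of $P$ lie in a field $\mathbb F$ with
$$\operatorname{trdeg}_{\mathbb Q}\mathbb F\le\sum_iu_iu_{i+1}+4\sum_iu_i\le m-1,\qquad m=\overline m(\mathbf q).$$

Suppose that $P$ vanishes at all $m$ words $w_{\mathbf q,a}$. Then the $\ell$ nodes of each word have transcendence degree at most $\ell-1$ over $\mathbb F$. All $m\ell$ nodes together thus have transcendence degree at most $(m-1)+m(\ell-1)<m\ell$ over $\mathbb Q$. This contradicts their algebraic independence. ∎

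**Proposition 4.1.** *For any $D\ge2$, every universal design satisfies*
$$|\Theta_q|,\ |\Gamma_q|\ \ge\sum_{\mathbf q:\,q_1=q}\underline m(\mathbf q)\qquad\text{for all }q\in Q.$$
*There is a universal design with positive nodes and $|\Theta_q|=|\Gamma_q|=\sum_{\mathbf q:\,q_1=q}\overline m(\mathbf q)$. Both sums run over admissible types.*

**Proof of Proposition 4.1.** Suppose that $\Gamma$ has fewer than $\underline m(\mathbf q)$ words of some admissible type. Lemma 4.1 gives a system with $H\not\equiv0$ and all $W_p=0$. Its Loewner model has zero output, so the design is not universal. Transposing the system and reversing all words exchanges the roles of $\Gamma$ and $\Theta$, which gives the bound for $\Theta$.

For the upper bound, take $\Gamma=\Gamma^*$. Let $\Theta$ consist of the reversed words of a second copy of $\Gamma^*$ with different nodes. Since the data depend only on $H$, we may assume that $\Sigma$ is minimal.

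If $c\mathcal R_q=0$, then Lemma 4.3, applied with $b=B_p$ for each $p$, shows that $c\,r(w)=0$ for all $w$ with first mode $q$. Hence $c=0$, and $\mathcal R_q$ has full row rank. By transposition, $\mathcal O_q$ has full column rank. Thus $\operatorname{rank}\mathbb L_q=\nu_q$, and Lemma 3.1 applies. ∎

**Remark 4.1.** The systems of Lemma 4.1 are degenerate. However, after padding with decoupled states, they are limits of systems whose coupling matrices have full rank and whose modes are all minimal. So if $\Gamma$ violates the lower bound, an arbitrarily small error in the data of such a nearby system can make its Loewner model zero.

### 4.3 The size of the Loewner matrices

**Theorem 4.1.** *For two modes with $n_1\le n_2$,*
$$k(n_1,n_2)=n_1^2n_2-\tfrac13n_1^3+O(n_1n_2).$$
*For equal orders and all $n\ge1$,*
$$\tfrac23n^3+\tfrac12n^2+\tfrac56n\ \le\ k_2(n)\ \le\ \tfrac23n^3+\tfrac{15}2n^2-\tfrac{13}6n .$$

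**Proof of Theorem 4.1.** For a given first mode, there is one type of each level $\ell$. It is admissible for $\ell\le2n_1$ and inadmissible for $\ell>2n_1+1$. Its slacks satisfy $|j_p-(n_p-\ell/2)|\le1/2$.

For $\ell\ge2$, both $\underline m$ and $\overline m$ therefore equal $(n_1-\ell/2)(n_2-\ell/2)+O(n_2)$. Level one contributes $O(n_1n_2)$. Both sums in Proposition 4.1 thus equal
$$\int_0^{2n_1}\Big(n_1-\frac x2\Big)\Big(n_2-\frac x2\Big)dx+O(n_1n_2)=n_1^2n_2-\tfrac13n_1^3+O(n_1n_2).$$
For $n_1=n_2=n$, the two sums are exactly
$$n+\sum_{i=1}^ni^2+\sum_{i=1}^{n-1}i(i+1)\qquad\text{and}\qquad\sum_{j=0}^{2n-1}\big(\lfloor j^2/4\rfloor+4j+1\big).$$
These are the stated polynomials. ∎

A weaker guarantee is obtained by drawing the design at random after the system has been fixed. This saves one factor of $n$, and no more.

**Theorem 4.2.** *Let $D=2$. Consider random designs, with nodes in the closed right half-plane, that recover each fixed system in $\mathcal S(n,n)$ with probability one. Every such design has size at least $n(n+1)$ almost surely, and this size is attained.*

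**Proof of Theorem 4.2.** Put $a_\ell=n-\lceil\ell/2\rceil+1$, so that $\sum_{\ell=1}^{2n}a_\ell=n(n+1)$.

For each type $\mathbf q$ of level $\ell\le2n$, take the layered system with $d_1=a_\ell$ and all other widths equal to one. Let each $F_i$ be diagonal with distinct negative entries, and let each $G_i$ consist of ones. This system is minimal. Only words of type $\mathbf q$ give vectors $r(w)$ with a component in layer 1. By Lemma 3.1, recovery requires $a_\ell$ such words in $\Gamma$. There are finitely many of these systems, so almost surely all the requirements hold together.

For the upper bound, use (4.4) with $a_\ell$ words of each type of level $\ell\le2n$, and with independent nodes uniform on $[1,2]$. Fix a minimal system and a mode $q$. Let $Z_\ell$ be the span of all $r(w)$ with first mode $q$ and level at most $\ell$, and put $Z_0=\{0\}$.

If $Z_\ell\ne Z_{\ell-1}$, choose $c$ that annihilates $Z_{\ell-1}$ but not $Z_\ell$. Lemma 4.2 applies to the type of level $\ell$, with $b=B_{q_\ell}$. It shows that $\ell\le2n$, and that $Z_{\ell-1}$ contains the $\lceil\ell/2\rceil-1$ independent vectors $x_3,x_5,\dots$. Hence $\dim(Z_\ell/Z_{\ell-1})\le a_\ell$.

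The $a_\ell$ random words of this type are independent, and a nonzero rational function vanishes only on a null set. Their vectors therefore span $Z_\ell/Z_{\ell-1}$ almost surely. It follows that $\mathcal R_q$ has full row rank almost surely. Choose $\Theta$ independently by the reversed construction, and apply Lemma 3.1. ∎

**Remark 4.2.** The bilinear Loewner framework of [3] corresponds to one mode that is coupled to itself. The proof of Proposition 4.1 applies, with $j=n-\ell$ and two changes. In Lemma 4.1, take $d_1=\lfloor j/2\rfloor+1$ and $d_2=\lceil j/2\rceil+1$. In Lemma 4.3, use $\sum_iu_iu_{i+1}\le(\sum_{i\text{ odd}}u_i)(\sum_{i\text{ even}}u_i)\le j^2/4$. The least universal size for bilinear systems of order at most $n$ is therefore $\frac1{12}n^3+O(n^2)$.

## 5 Exact recovery – the general case

In this section, $D$ is fixed and $n_1=\dots=n_D=n$. Positive constants $c_D$ and $C_D$ depend only on $D$ and may change from line to line.

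### 5.1 The size of the Loewner matrices

For $D\ge3$, most admissible types have bounded slack. The number $\overline m(\mathbf q)$ depends only on the slacks, however long the type is. This is why the bounds of Proposition 4.1 match again. Put
$$\kappa_n=n^{-(D-1)/2}(D-1)^{Dn}.$$

We use the lattice local limit theorem [16, §7] in the following form. Let $S_h$ be a sum of $h$ independent copies of a random vector $\xi\in\mathbb Z^d$ with finite variance and mean in $\mathbb Z^d$. Assume that the differences of the possible values of $\xi$ generate $\mathbb Z^d$. Then $\sup_x\Pr[S_h=x]=O(h^{-d/2})$, and $h^{d/2}\Pr[S_h=h\,\mathbb E\xi]$ has a positive limit.

**Lemma 5.1.** *Let $D\ge3$. Let $t_j$ be the number of admissible types with a given first mode and level $Dn-j$. For all sufficiently large $n$,*
$$t_0\ge c_D\kappa_n,\qquad t_j\le C_D(j+1)^D(D-1)^{-j}\kappa_n\quad(j\ge0).$$

**Proof of Lemma 5.1.** Let the first mode be 1. A *block* is a type that consists of the mode 1 followed by $t\ge1$ modes different from 1. Give it the weight $(D-1)^{-(t+1)}$. There are $(D-1)(D-2)^{t-1}$ such blocks. Hence the weights form a probability distribution, under which $t$ is geometric with mean $D-1$.

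Let $\xi\in\mathbb Z^{D-1}$ count the modes $2,\dots,D$ in a random block. By symmetry, $\mathbb E\xi=(1,\dots,1)$. The possible values include $e_p$ and $e_p+e_{p'}$ for $p\ne p'$, so the local limit theorem applies.

The number of concatenations of $h$ blocks with count vector $x$ is $(D-1)^\ell\Pr[S_h=x]$, where $\ell=h+\sum_px_p$ is their level. Taking $h=n$ and $x=(n,\dots,n)$ gives the bound on $t_0$.

Every type with first mode 1 is a concatenation of blocks, possibly followed by a single 1. There are at most $(j+1)^D$ slack vectors with sum $j$. If $j\le n/2$, each of them fixes $x$ and leaves two values of $h$, both at least $n/2-1$. This gives the bound on $t_j$. If $j>n/2$, the bound follows from $t_j\le(D-1)^{Dn-j}$ and $n^{(D-1)/2}\le(2j)^D$. ∎

**Theorem 5.1.** *For each fixed $D\ge3$,*
$$k_D(n)\asymp n^{-(D-1)/2}(D-1)^{Dn}.$$
*In particular, $k_3(n)\asymp8^n/n$.*

**Proof of Theorem 5.1.** The lower sum in Proposition 4.1 is at least $t_0$. A type of level $Dn-j$ has $\overline m\le4(j+1)^2$. Therefore
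$$\#\{w\in\Gamma^*:\ w\text{ has level }Dn-j\}\le C_D(j+1)^{D+2}(D-1)^{-j}\kappa_n .\tag{5.1}$$
Since $D-1\ge2$, the sum over $j$ is at most $C_D\kappa_n$. ∎

### 5.2 Adaptive construction of the model

The following procedure chooses its tuples in view of earlier samples. It maintains sets $\Theta$ and $\Gamma$ for which every $\mathbb L_q$ is square and invertible. The set $\Theta$ need not be nested, which affects neither (3.1) nor Lemma 3.1.

**Procedure 1.** Start with $\Theta=\Gamma=\emptyset$. Repeat the following steps, with $m=|\Gamma|$.

1. Choose $\lambda>0$ that is not a node of $\Gamma$ or $\Gamma^*$. The *right candidates* are the words $(p,\lambda)\gamma'$, where $\gamma'$ is empty or belongs to $\Gamma$.
2. The *left candidates* are the words $\theta'w$, where $w\in\Gamma^*$ has level at most $Dn-m+1$. Here $\theta'$ is empty, or is a word of $\Theta$ with its last letter deleted.
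3. Using (3.1), look for a left and a right candidate that border some $\mathbb L_p$ to a larger invertible matrix. If there is such a pair, add it to $\Theta$ and $\Gamma$. Otherwise, stop and return the Loewner model.

**Lemma 5.2.** *Procedure 1 returns a minimal realization of every system in $\mathcal S(n,\dots,n)$. For $D\ge3$, it uses at most $C_D\kappa_n$ samples.*

**Proof of Lemma 5.2.** We may assume that $\Sigma$ is minimal. Since $|\Gamma_q|=\operatorname{rank}\mathbb L_q\le\nu_q$, the procedure stops with $m\le Dn$. By Lemma 3.1, it suffices to show that it cannot stop while some $\operatorname{im}\mathcal R_q$ is a proper subspace.

*A right candidate exists.* Suppose that $r(\gamma)\in\operatorname{im}\mathcal R_p$ for every right candidate $\gamma=(p,\lambda)\gamma'$. For $w=(p,\lambda')\gamma'\in\Gamma$, we have
$$\Phi_p(\lambda)r(w)=\frac{r((p,\lambda)\gamma')-r(w)}{\lambda'-\lambda}\in\operatorname{im}\mathcal R_p .$$
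Thus $\operatorname{im}\mathcal R_p$ is invariant under $\Phi_p(\lambda)$, and hence under its inverse and under $A_p$. It therefore contains $B_p$ and all $K_{q,p}\operatorname{im}\mathcal R_q$. By minimality, every $\operatorname{im}\mathcal R_p$ is the whole space, contrary to assumption. So some right candidate $\gamma$, with first mode $p$, satisfies
$$z:=r(\gamma)-\mathcal R_p(\mathcal O_p\mathcal R_p)^{-1}\mathcal O_p\,r(\gamma)\ne0 .$$
Up to sign, $o(v)z$ is the Schur complement of $\mathbb L_p$ in the matrix bordered by $v$ and $\gamma$. It remains to find a left candidate with $o(v)z\neq0$.

*A left candidate exists.* For $\theta=\theta'(q,\mu)\in\Theta_q$, write $o(\theta)=c_\theta\Phi_q(\mu)$. Then $c_\theta M(w)=o(\theta'w)$ for every word $w$ with first mode $q$. Let $\mathcal C_q$ consist of $C_q$ and these rows $c_\theta$.

By minimality, there are a type $\mathbf q$ and a row $c\in\mathcal C_{q_1}$ such that $cM(\cdot)z$ is not identically zero on $\mathbf q$. Choose them with least level $\ell$, and apply Lemma 4.2 with $b=z$.

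For $i\ge2$, every row of $\mathcal C_{q_i}$ annihilates $U_i$, by the choice of $\ell$. Since $U_i$ is $A_{q_i}$-invariant, it follows that $U_i\subseteq\ker\mathcal O_{q_i}$. The independent vectors $x_2,\dots,x_\ell$ now give
$$\ell-1\le\sum_q\dim\ker\mathcal O_q\le Dn-m .$$
By Lemma 4.3, $cM(w)z\ne0$ for some $w\in\Gamma^*$ of level $\ell$. This provides the required left candidate.

*Number of samples.* Let $g_m$ be the number of words of $\Gamma^*$ with level at most $Dn-m+1$. Round $m$ uses at most $C_D(m+1)^2g_m$ samples, and the final model uses at most $C_Dn^2$. For $D\ge3$, (5.1) bounds the total by
$$C_Dn^2+C_D\kappa_n\sum_{j\ge0}(j+1)^{D+2}(D-1)^{-j}\sum_{m=0}^{j+1}(m+1)^2\le C_D\kappa_n .\qquad∎$$

### 5.3 The number of samples

Consider all deterministic methods that request samples at nodes in the closed right half-plane, choosing each word in view of the earlier answers. Let $\sigma_D(n)$ be the least worst-case number of samples with which such a method determines $H$ for every system in $\mathcal S(n,\dots,n)$.

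**Theorem 5.2.** *For each fixed $D\ge2$, we have $\sigma_D(n)\asymp k_D(n)$. The least number of samples used by a universal design is $\asymp k_D(n)^2$.*

*For $D=2$, the latter number is $\frac89n^6+O(n^5)$, although $O(n^3)$ samples fixed in advance determine $H$.*

**Proof of Theorem 5.2.** Run a method on the zero system. Suppose that it requests fewer than $\frac12\underline m(\mathbf q)$ words of some admissible type. Apply Lemma 4.1 to the requested words and their conjugates. This gives a nonzero system with the same answers, so the method fails. Hence $\sigma_D(n)\ge\frac12\sum_{\mathbf q}\underline m(\mathbf q)$. By the proofs of Theorems 4.1 and 5.1, this is at least $c_Dk_D(n)$.

For $D\ge3$, the upper bound is Lemma 5.2. For $D=2$, the difference of two systems in $\mathcal S(n,n)$ is realized by a parallel connection in $\mathcal S(2n,2n)$. By Lemma 4.3, the set $\Gamma^*$ built for the orders $(2n,2n)$ distinguishes any two different functions $H$. This set has $O(n^3)$ words.

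The statements on universal designs follow by inserting the bounds of Proposition 4.1 into (3.2). ∎

## 6 Examples

### 6.1 First example

In [8, Section 6.2], a system of order $(2,2)$ is recovered from sixteen samples. The three samples of type $(1,2)$ are taken at $(2,-\frac12)$, $(2,1)$ and $(-2,1)$. Consider instead the system
$$A_1=A_2=\begin{pmatrix}-3&0\\0&-4\end{pmatrix},\qquad K_{2,1}=\begin{pmatrix}20&-25\\-24&30\end{pmatrix},\qquad C_1=B_2^T=\begin{pmatrix}1&1\end{pmatrix},$$
with $B_1$, $C_2$ and $K_{1,2}$ equal to zero. It is minimal of order $(2,2)$. Its only nonzero generalized transfer function has type $(1,2)$ and equals
$$\frac{(s_1-2)(s_2-1)}{(s_1+3)(s_1+4)(s_2+3)(s_2+4)}.$$
Hence all sixteen samples vanish. By Theorem 4.1, every design of size at most eight fails on some system in $\mathcal S(2,2)$.

### 6.2 Second example

The table compares the sizes needed for three guarantees when $D=2$. If each mode is minimal as a linear system, then $n$ words of level one on each side suffice, by the linear theory. The order $26$ is the reduced order used in the last experiment of [8].

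| $n$ | Systems whose modes are all minimal | Each system, with probability one | All systems, with one design |
|---|---|---|---|
| 2 | 2 | 6 | between 9 and 31 |
| 10 | 10 | 110 | between 725 and 1395 |
| 26 | 26 | 702 | between 12077 and 16731 |

### 6.3 Third example

This example shows that the polynomial bounds for two modes depend on exact data. It adapts a known obstruction to the recovery of rank-one tensors [13].

Let $h_0(s)=1/(s+1)^2$ and $h_1(s)=2s/(s+1)^2$. Both have supremum norm one on the closed right half-plane, and there
$$|h_0(s)|^2+|h_1(s)|^2\le\frac{1+4|s|^2}{(1+|s|^2)^2}\le\frac43 .$$
Put $\ell=2\lfloor n/2\rfloor$, with $n\ge2$. For $\varepsilon\in\{0,1\}^\ell$, the product $\prod_ih_{\varepsilon_i}(s_i)$ is a chain function with all widths equal to two. Its layered system lies in $\mathcal S(n,n)$, has all poles at $-1$, and satisfies $\sup|H|=1$ over the closed right half-plane.

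Averaging over $\varepsilon$ shows that, for any finite set $S$ of words with nodes in this half-plane, one of these systems satisfies
$$\sum_{w\in S}|H(w)|^2\le|S|\,(2/3)^{\ell}.$$
Thus polynomially many fixed samples can be exponentially small while the transfer function has norm one.

## 7 Summary and conclusions

The recovery result of [8] uses $n\times n$ Loewner matrices and assumes that they are invertible. For real SISO systems with stable modes and arbitrary coupling matrices, we have determined how large the matrices must be without this assumption. With fixed tuples closed under conjugation, the size is $\frac23n^3+O(n^2)$ for two modes, and it is attained by nested tuples of the form proposed in [8]. For fixed $D\ge3$, the size has order $n^{-(D-1)/2}(D-1)^{Dn}$. In both cases, the Loewner framework with fixed tuples uses the square of the optimal number of samples, up to constant factors.

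These are worst-case results for exact data. The lower bounds use singular coupling matrices, so they do not rule out smaller designs for subclasses such as systems without state jumps. The upper bounds use generic nodes. Finding explicit nodes of small bit length is related to identity testing for read-once oblivious branching programs [7], and is not addressed here.
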